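\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sw}{S^{\texttt{CW}}}
\newcommand{\Sp}{S^{\texttt{P}}}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\dmax}{\bar\delta}
\newcommand{\Gst}{G^{\mathrm{st}}}
\newcommand{\alg}{\texttt{MAMBA}}
\newcommand{\probe}{\texttt{Probe}}

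\title{\bfseries MAMBA: Optimal Instance-Dependent Dynamic Regret\\ for Adaptive Non-Stationary Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the preferences among suboptimal arms can help a dueling bandit learner to track a changing Condorcet winner. Known dynamic regret bounds for $K$ arms, $T$ rounds and $\Sw$ winner switches are of order $\sqrt{K\Sw T}$ or larger. We show that $K$ can be replaced by an explicit function $\kappa(\bP)\in(0,K-1]$ of the preference matrix, which equals $K-1$ under strong stochastic transitivity and can otherwise be arbitrarily small. If the winner's margins are bounded away from zero and the total variation is polylogarithmically smaller than $\sqrt{\Sw T}$, our algorithm has regret $O\big(\sqrt{\Sw\sum_t\kappa(\bP_t)}\big)$, without knowing $\Sw$ or the matrices. We prove a matching lower bound for \emph{every} matrix, and for small gaps both leading constants tend to $1/2$. We also show that $\sqrt{\Sw T}$ changes among the suboptimal arms can remove the benefit.
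\end{abstract}

\section{Introduction}

In a Multi-Armed Bandit (MAB), a learner repeatedly picks one of $K$ arms and sees a noisy reward. Dueling Bandits (DB) replace the reward by the outcome of a comparison between two arms \cite{yue}. This suits tasks such as ranker evaluation, where only relative feedback exists. The usual target is the Condorcet Winner (CW), the arm that beats all others.

When preferences drift, the winner has to be tracked. Kleine Buening and Saha \cite{anaconda} measure the difficulty of this task by the number $\Sw$ of rounds in which the CW changes. Their algorithm \texttt{ANACONDA} is built so that the preferences among the other arms, which they call background noise, do no harm. Later guarantees likewise gain nothing from the background, and none falls below the worst-case lower bound $\sqrt{K\Sw T}$ of \cite{sahagupta} when all switches are significant.

This rate persists even when each new winner is easy to identify, because the $K-1$ losers must be re-examined forever. In a MAB, the gaps have no influence on this cost. Checking whether a gap $\Delta$ has reversed costs regret of order $1/\Delta$, and the check has to be repeated at a frequency proportional to $\Delta$. A dueling learner has a second option: it can dismiss a loser by seeing that it still loses to some third arm. This suggests our first question.
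\begin{quote}
\textbf{Q.1:} \emph{Can the preferences among suboptimal arms lower the cost of tracking the winner, and by exactly how much?}
\end{quote}
The learner is not told which third arms are useful, and the background can change without any switch of the winner. We therefore also ask:
\begin{quote}
\textbf{Q.2:} \emph{Can the saving be obtained adaptively, and how much may the background change before it is lost?}
\end{quote}

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{An Effective Number of Arms (towards Q.1).} We define the \emph{monitoring number} $\kappa(\bP)\le K-1$ in closed form (Section~\ref{sec:kappa}). It has a threshold: a third arm helps only if, in the stationary theory for small gaps, it is more than four times as cheap an opponent as the winner.

\item \textbf{Adaptive Algorithm (towards Q.2).} The leading term in the regret of our algorithm \alg{} is $\frac12\sqrt{\Sw\sum_t\kappa(\bP_t)}$ for small gaps, and at most four times this in general (Theorem~\ref{thm:main}). It has no logarithmic factor. No transitivity is assumed, and $\Sw$ is unknown. The total variation enters only an additive term, which depends on the winner's margins.

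\item \textbf{A Matching Lower Bound for Every Matrix.} For every $\bP$ with a CW, the regret on sequences that consist almost entirely of relabelled copies of $\bP$ can be forced to order $\sqrt{\kappa(\bP)\Sw T}$ (Theorem~\ref{thm:lower}). The two bounds are within a factor of $10$ for all matrices, and their ratio tends to $1$ as the gaps shrink.

\item \textbf{A Threshold for Background Changes.} \alg{} obtains the full saving while the total variation is below $\sqrt{\Sw T}$ by a polylogarithmic factor. With $\sqrt{\Sw T}$ preference switches, every algorithm can be forced back to $\sqrt{K\Sw T}$, even though $\kappa=O(\sqrt K)$ (Theorem~\ref{thm:unstable}).
\end{itemize}

\subsection{Related Works}

For non-stationary DB, Saha and Gupta \cite{sahagupta} obtain $\tilde O(\sqrt{KST})$ for a known number $S$ of switches. Kolpaczki et al.\ \cite{kolpaczki} treat piecewise-stationary preferences with detection windows. Without knowledge of the non-stationarity, \cite{anaconda} achieves $\tilde O(K\sqrt{\Sw T})$. Suk and Agarwal reduce $K$ to $\sqrt K$ and count only significant switches under two transitivity conditions \cite{suk23}, and give $T^{2/3}$ rates under a weaker condition \cite{suk24}. For adaptive MAB results, see \cite{auer,sukkpotufe,zhang}. Unlike ours, the adaptive bounds just listed need no margin assumption. To our knowledge, no earlier bound improves with the background, and no lower bound for an arbitrary given matrix was known.

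The closest work concerns \emph{stationary} DB. Komiyama et al.\ \cite{komiyama} determine the optimal coefficient of $\log T$ by letting each loser be refuted by its most cost-efficient opponent. We take the notion of a witness from them; see \cite{saad} for the role of such opponents in pure exploration. Under switches a witness alone does not suffice, and both the constant and the sampling rule are different.

Our probes descend from the repeated sequential tests of Assaf and Ritov \cite{assaf} for change detection with a limited sampling rate; see also \cite{banerjee}. Gambler's ruin was used for DB in \cite{chen}. We analyze probes with Lindley's recursion \cite{lindley} and with the invariance of the integrated tail law for overshoots of a random walk \cite{mijatovic}. Our lower bounds refine the change-of-measure argument of Garivier and Moulines \cite{garivier}.

\section{Problem Setting}

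A preference matrix $\bP$ on $K\ge2$ arms satisfies $P(a,b)=1-P(b,a)\in[0,1]$. Its gaps are $\delta(a,b)=P(a,b)-1/2$. Arm $a^*$ is its CW if the \emph{margin} $\Delta(a)=\delta(a^*,a)$ is positive for all $a\ne a^*$. Note that $\Delta(a^*)=0$. Logarithms are natural.

\subsection{Non-Stationary Dueling Bandits}

A sequence $\bP_1,\dots,\bP_T$ with Condorcet winners $a_t^*$ is fixed before play. In round $t$ the learner picks a pair $(a_t,b_t)$, possibly with $a_t=b_t$, and sees $a_t$ win with probability $P_t(a_t,b_t)$. Its dynamic regret is
\[
\DR(T)=\sum_{t=1}^T\frac{\Delta_t(a_t)+\Delta_t(b_t)}{2}.
\]
We use three of the non-stationarity measures discussed in \cite{anaconda}:
\[
\Sw=\sum_{t=2}^T\1\{a_t^*\ne a_{t-1}^*\},\qquad
\Sp=\sum_{t=2}^T\1\{\bP_t\ne\bP_{t-1}\},\qquad
V=\sum_{t=2}^T\max_{a,b}|P_t(a,b)-P_{t-1}(a,b)|.
\]
Both $\Sw$ and $V$ are at most $\Sp$. A \emph{phase} is a maximal interval on which $a_t^*$ is constant. We write $\dmax=\max_{t,a,b}|\delta_t(a,b)|$. As usual for instance-dependent bounds, our lower-order term depends on the smallest margin.

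\begin{assumption}[Margin]\label{asm}
For some $\eps\in(0,1/20]$, we have $\Delta_t(a)\ge\eps$ for all $t$ and all $a\ne a_t^*$.
\end{assumption}

\subsection{A Measure of Monitoring Cost}\label{sec:kappa}

\begin{defn}[Monitoring Number]
For $a\ne a^*$, define $\rho_a\in(0,1/2]$ by
\begin{equation}\label{eq:rho}
\frac1{\rho_a}=\max\left\{2,\ \max_{b\ne a}\frac{\delta(b,a)}{\sqrt{\Delta(a)\,(\Delta(a)+\Delta(b))}}\right\}.
\end{equation}
An arm that attains the inner maximum is a \emph{witness} against $a$. The monitoring number of $\bP$ is
\[
\kappa(\bP)=\sum_{a\ne a^*}\kappa_a,\qquad \kappa_a=4\rho_a(1-\rho_a)\in(0,1].
\]
\end{defn}

Multiplying all gaps by a common positive factor leaves $\kappa$ unchanged.

\begin{rem}[When a Witness Helps]
For small gaps, the stationary cost of refuting $a$ through an arm $b$ that beats it is proportional to $(\Delta(a)+\Delta(b))/\delta(b,a)^2$ \cite{komiyama}. For $b=a^*$ this is $1/\Delta(a)$. By \eqref{eq:rho}, $\kappa_a<1$ exactly when some arm brings this cost below $1/(4\Delta(a))$. Strong stochastic transitivity implies $\delta(b,a)\le\Delta(a)$, and hence $\kappa=K-1$ whatever the gaps are.
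\end{rem}

\begin{exmp}[Narrow Winner, Decisive Background]\label{ex}
Let all margins be at most $\Delta$, and suppose that all but $m$ of the losers are beaten by some arm with gap at least $1/4$. These arms have $\rho_a\le4\sqrt2\,\Delta$, so
\[
\kappa(\bP)\le m+23K\Delta .
\]
This happens when the arms form a few families of variants that are easy to rank within a family but hard to compare across families. For $\Delta\le1/K$, the bound does not depend on $K$. If the losers beat each other in a cycle, then $m=0$ and $\kappa\to0$ as $\Delta\to0$.
\end{exmp}

\section{Proposed Algorithm: \alg}

\alg{} (Algorithm~\ref{alg:main}) runs in episodes. An episode opens with a round-robin \emph{survey} that selects an \emph{incumbent} $i$. Most later rounds are \emph{idle} and play $(i,i)$. Occasionally a challenger is tested by a \emph{probe} (Algorithm~\ref{alg:probe}), which may end the episode with an alarm. The parameters are
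\[
n=\lceil3\eps^{-4}\log(KT)\rceil,\qquad D=K^2n,\qquad\lambda_0=KD/\eps .
\]
A probe and a survey together last at most $D$ rounds. Play stops at round $T$, wherever the algorithm is.

\begin{algorithm}[t]
\caption{\alg: Monitoring Arms through Matches in the BAckground}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input:} horizon $T$, resolution $\eps$
\STATE $G\leftarrow0$, $N\leftarrow0$
\FOR{each episode}
\STATE Duel every pair of distinct arms $n$ times, and let $\hat\delta$ be the empirical gaps \COMMENT{survey}
\STATE Choose $i$ to maximize $\min_{a\ne i}\hat\delta(i,a)$, and compute $\hat\kappa$ and all $\omega(a),w_a,\theta_a$
\IF{the previous episode ended in an alarm and had an incumbent other than $i$}
\STATE $N\leftarrow N+1$
\ENDIF
\WHILE{there has been no alarm in this episode and $G$ has grown by less than $D/\eps$ in it}
\STATE Play $(i,i)$, set $\lambda\leftarrow\lambda_0+G/(N+1)$, and then $G\leftarrow G+\hat\kappa/(16\lambda)$ \COMMENT{idle round}
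\STATE Launch at most one probe, choosing $\probe(a)$ with probability $(1+\theta_aw_a)/(4\lambda)$ for $a\ne i$
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\probe(a)$}\label{alg:probe}
\begin{algorithmic}[1]
\STATE Draw a score uniformly from $[0,1]$ with probability $1/(1+\theta_aw_a)$, and otherwise from $[0,w_a]$
\FOR{$n$ rounds}
\STATE With probability $1/(1+\theta_a)$ duel $(a,i)$ for stake $1$; otherwise duel $(a,\omega(a))$ for stake $w_a$
\STATE Add the stake to the score if $a$ wins, and subtract it if $a$ loses
\IF{the score is negative}
\STATE \textbf{return}
\ENDIF
\ENDFOR
\STATE Raise an alarm
\end{algorithmic}
\end{algorithm}

\paragraph{Witnesses and Stakes.} After a survey, put $\hat\Delta(i)=0$ and $\hat\Delta(a)=\max\{\hat\delta(i,a),\eps\}$ for $a\ne i$. Substituting $\hat\delta$ and $\hat\Delta$ in \eqref{eq:rho} gives a witness $\omega(a)$ and estimates $\hat\rho_a,\hat\kappa_a,\hat\kappa$. We set
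\begin{equation}\label{eq:stakes}
w_a=\sqrt{1+\hat\Delta(\omega(a))/\hat\Delta(a)},\qquad\theta_a=(1-2\hat\rho_a)/w_a^2 .
\end{equation}
Thus the estimated regret of a duel in $\probe(a)$ is $\hat\Delta(a)/2$ times its squared stake. If $\hat\rho_a=1/2$, the witness is not used.

\paragraph{Probing Rate.} The variable $\lambda$ is the regret that the algorithm accepts per switch. The variable $G$ is the nominal cost of the probes so far, and $N$ counts detected switches. Up to the floor $\lambda_0$, the rule for $\lambda$ equates the price of the next switch with the average amount spent on probes per detected phase.

\subsection{Main Result}

Let $\phi(s)=s+1+\log(s+1)$, so that $\phi(s)\sim s$ as $s\to\infty$.

\begin{thm}[Dynamic Regret of \alg]\label{thm:main}
Suppose that Assumption~\ref{asm} holds and $\dmax<1/2$. For a universal constant $c$,
\[
\E[\DR(T)]\le\frac{1+c\eps}{2(1-2\dmax)}\sqrt{\phi(\Sw)\sum_{t=1}^T\kappa(\bP_t)}
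\;+\;\frac{cK^3\log^2(KT)}{\eps^{12}}\Big(1+\min\Big\{V,\sqrt{(\Sw+1)T}\Big\}\Big).
\]
\end{thm}

The choice $\eps=1/\log T$ needs no knowledge of the instance. Since $\kappa(\bP_t)\ge4\eps$ under Assumption~\ref{asm}, it gives the following.

\begin{cor}[Leading Term]\label{cor}
Fix $K$, let $\eps=1/\log T$ in Theorem~\ref{thm:main}, and let $T\to\infty$ with $\Sw\to\infty$ and $V\le\sqrt{\Sw T}/\log^{15}T$. Then
\[
\E[\DR(T)]\le\frac{1+o(1)}{2(1-2\dmax)}\sqrt{\Sw\sum_{t=1}^T\kappa(\bP_t)} .
\]
\end{cor}

For larger $V$, Theorem~\ref{thm:main} still gives $\tilde O(\sqrt{(\Sw+1)T})$ at fixed $K$.

\begin{rem}[Large Gaps]\label{rem:large}
Replace each outcome by a fair coin with probability $1/2$, and run \alg{} with resolution $\eps/2$. The algorithm then faces halved gaps and unchanged $\kappa(\bP_t)$, and its true regret is twice its regret on the halved sequence. So for every $\dmax\le1/2$, this variant satisfies both bounds with the factor $\frac1{2(1-2\dmax)}$ replaced by $2$.
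\end{rem}

\begin{rem}[Tightness]
Corollary~\ref{cor} applies to the sequences of Theorem~\ref{thm:lower} whenever $S\le T/\log^{31}T$. On these sequences the optimal coefficient of $\sqrt{\kappa(\bP)ST}$ therefore lies in $[1/5,2]$ for every $\bP$, and equals $1/2+O(\dmax)$.
\end{rem}

\section{Regret Analysis of \alg}

\paragraph{Challenges in Using the Background.} A witness can show that $a$ is not the winner, but it does not reveal what ignoring $a$ would cost. After a switch, $a$ may nearly tie with its former witness while beating the incumbent by a large margin. A probe must therefore succeed with probability proportional to that margin, which is unknown and varies over time. Moreover, estimated witnesses go out of date, and the best probing rate depends on $\Sw$.

\paragraph{Key Ideas.} A true winner gains score in expectation against every opponent. A wrong witness can thus make a probe expensive, but cannot invalidate its detection guarantee. The initial score follows the integrated tail law of the stakes, which lets us bound both the cost and the power of a probe without losing a constant to overshoots. Finally, episodes are measured in nominal cost instead of rounds, so an outdated survey does bounded damage.

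\subsection{Proof Sketch of Theorem~\ref{thm:main}}

Put $\bP_s=\bP_T$ for $s>T$. Call an idle round $t$ \emph{accurate} if the current survey satisfies $|\hat\delta(a,b)-\delta_s(a,b)|\le2\eps^2$ for all $a,b$ and all $s\in[t,t+n]$. Call it \emph{stale} otherwise. As the sequence is fixed in advance, this is determined by the history before $t$. Let $\lambda_t$ be the value of $\lambda$ in round $t$.

\paragraph{Regret of Probes.} In accurate rounds, the increment of $G$ essentially pays for the probes.

\begin{lem}\label{lem:cost}
In an accurate round $t$, we have $i=a_t^*$ and $\hat\kappa\le(1+4\eps)\kappa(\bP_t)$. The conditional expected regret of the probe launched in that round, counted as zero if there is none, is at most $\frac{1+5\eps}{1-2\dmax}\cdot\frac{\hat\kappa}{16\lambda_t}$.
\end{lem}

\paragraph{Regret of a Wrong Incumbent.} The next lemma holds for every outcome of the survey. It shows that a new winner is found after regret about $\lambda_t$.

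\begin{lem}\label{lem:power}
Fix a phase with winner $a$, and a survey outcome with incumbent $i\ne a$. Let $p_t$ be the probability that $\probe(a)$ raises an alarm if launched in round $t$. For every interval $I$ of the phase that avoids its last $n$ rounds,
\[
\sum_{t\in I}\Delta_t(i)\le(1+2\dmax)\,\frac{1+\theta_aw_a}{4}\sum_{t\in I}p_t+\eps^{-2}.
\]
\end{lem}

\paragraph{Counting Episodes.} From now on $N$ and $G$ denote final values. Let $J$ be the number of episodes that contain a stale round.

\begin{lem}\label{lem:count}
There is an event $\cE$ with $\P(\cE)\ge1-T^{-3}$ such that $J\le2V/\eps^2$ on $\cE$, and $\E[N\1_\cE]\le(1+\eps)\Sw$.
\end{lem}

\paragraph{Balancing the Two Costs.} Let $H$ be the part of $G$ that is added in accurate rounds. Let $H_j$ be the value of this part at the $j$-th increment of $N$. Up to lower-order terms, the lemmas above bound the regret by a multiple of $H+\sum_jH_j/j$. The rule for $\lambda$ controls this sum on every sample path.

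\begin{lem}\label{lem:tune}
Let $U$ be the sum of $\hat\kappa$ over accurate rounds. Then $H+\sum_{j=1}^NH_j/j\le\frac12\sqrt{\phi(N)U}$. Moreover, $G^2\le(N+1)KT/8$.
\end{lem}

The complete proof is in Appendix~\ref{app:upper}.

\section{Matching Lower Bounds}\label{sec:lower}

\subsection{The Monitoring Number Is Unavoidable}

\begin{thm}[Lower Bound for Every Matrix]\label{thm:lower}
Fix a matrix $\bP$ with a CW, and let $\dmax$ be its largest gap. Let $T\to\infty$ with $S\to\infty$ and $S=o(T)$. For every algorithm, even one that knows $\bP$ and $S$, there is a sequence such that
\[
\E[\DR(T)]\ge\Big(\max\Big\{\tfrac12\sqrt{1-4\dmax^2},\ \tfrac15\Big\}-o(1)\Big)\sqrt{\kappa(\bP)\,S\,T}.
\]
The sequence has $\Sw\le S$ and $\Sp\le2S$. All but $o(T)$ of its matrices are relabelled copies of $\bP$. Its margins are at least $1/\log T$ and its gaps are at most $\dmax$.
\end{thm}

\begin{proof}[Proof Overview]
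At a geometric time, a loser $a$ is drawn with probability $\kappa_a/\kappa(\bP)$. Its losses to other losers are raised to near-ties, and it beats the old winner by $\Gamma_a=\Delta(a)(1-\rho_a)/\rho_a$. When $\rho_a<1/2$, this is the margin at which the old winner and the witness give the same information per unit of regret. We then weigh the regret before the switch against the detection delay.
\end{proof}

\subsection{The Background Must Be Stable}

The restriction on $V$ in Corollary~\ref{cor} cannot be relaxed by more than its logarithmic factor.

\begin{thm}[Unstable Backgrounds]\label{thm:unstable}
Fix $K\ge16$, and let $T\to\infty$ with $1\le S=o(T)$. For every algorithm and large $T$, there is a sequence with $\E[\DR(T)]\ge c'\sqrt{KST}$, where $c'>0$ is universal. The sequence has $\Sw\le S$, $\Sp\le\sqrt{ST}$, $\dmax\le1/4$ and margins at least $1/\sqrt K$. In all but $o(T)$ rounds, $\kappa(\bP_t)\le23\sqrt K$.
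\end{thm}

With a stable background, these values of $\kappa$ would give regret $O(K^{1/4}\sqrt{ST})$. So changes that involve only suboptimal arms can raise the achievable regret by a power of $K$. Both theorems are proved in Appendix~\ref{app:lower}.

\section{Discussion}

The number of CW switches says how often a learner has to react, and the background says how much it costs to stay on watch. We computed this cost for every preference matrix up to a universal factor, and exactly in the limit of small gaps. One algorithm attains it without knowing the matrices or the number of switches.

\paragraph{Future Work.} We do not know the exact constant for large gaps. Our additive term is a large polynomial in $K$ and $1/\eps$, so the bounds match only for long phases. The optimal regret for short phases or vanishing margins is open. So is the instance-dependent rate for $V\gg\sqrt{\Sw T}$, where the cost of finding witnesses should enter the leading term.

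\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:upper}

\subsection{Preliminaries}

When the challenger $a$ is fixed, we drop it from $w_a,\theta_a,\hat\rho_a$ and put $q=1/(1+\theta)$. Since $\eps\le\hat\Delta(a)\le1/2$ for $a\ne i$, every survey outcome satisfies
\begin{equation}\label{eq:basic}
1\le w^2\le1/\eps,\qquad\theta w\le1,\qquad q\ge1/2,\qquad\hat\kappa_a\ge2\hat\rho\ge4\eps .
\end{equation}
Hence an idle round launches a probe with probability at most
\begin{equation}\label{eq:launch}
\frac{K-1}{2\lambda_t}\le\min\Big\{\frac{\eps}{2D},\ \frac2\eps\cdot\frac{\hat\kappa}{16\lambda_t}\Big\}.
\end{equation}
Let $\xi$ be a score increment. The law of the stake $|\xi|$ does not depend on the round, and \eqref{eq:stakes} gives
\begin{equation}\label{eq:moments}
\E|\xi|=q(1+\theta w),\qquad\E\xi^2=2q(1-\hat\rho).
\end{equation}
The initial score $X$ has density $\P(|\xi|>x)/\E|\xi|$ on $[0,\infty)$.

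\paragraph{The Concentration Event.} Let $\cE$ be the event that
\begin{enumerate}
\item[(a)] in every completed survey, each $\hat\delta(a,b)$ is within $\eps^2$ of the average of $\delta_t(a,b)$ over the $n$ rounds in which that pair was played, and
\item[(b)] no probe launched in an accurate round raises an alarm.
\end{enumerate}
By Hoeffding's inequality, (a) fails with probability at most $TK^2e^{-2n\eps^4}\le TK^2(KT)^{-6}$. In a probe from (b), the incumbent is the CW and any witness in use beats $a$ (see the proof of Lemma~\ref{lem:cost}). Its increments are therefore independent, lie in $[-w,w]$ and have mean at most $-2q\eps\le-\eps$. An alarm requires $n$ of them to sum to at least $-w\ge-n\eps/2$, which has probability at most $e^{-n\eps^3/8}\le(KT)^{-7}$. Thus $\P(\cE)\ge1-T^{-3}$.

On $\cE$, a survey that lies within one phase selects the winner of that phase, since all empirical gaps of this arm against the others are positive.

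\subsection{Bounding the Regret of Probes}

\begin{lem}\label{lem:walk}
Consider a random walk with bounded i.i.d.\ increments $\xi$ of mean $-\mu<0$. Let $\tau_x$ be the first time at which it is negative when started at $x\ge0$. Then $\int_0^\infty\P(\xi>x)\,\E\tau_x\,dx\le\E\xi^2/(2\mu)$.
\end{lem}

\begin{proof}
Start the walk from the measure $\P(\xi>x)\,dx$ on $[0,\infty)$ and kill it when it becomes negative. Let $m_k$ be the density of its total occupation measure over the times $0,\dots,k-1$. Then $m_0=0$ and
\[
m_{k+1}(y)=\P(\xi>y)+\E\big[m_k(y-\xi)\1\{\xi\le y\}\big],\qquad y\ge0 .
\]
By induction, $m_k\le1$ for all $k$. Let $O_x$ be the distance below zero at time $\tau_x$. Decomposing by the position before the last step gives
\[
\int_0^\infty\P(\xi>x)\,\E O_x\,dx\le\int_0^\infty\E(y+\xi)_-\,dy=\tfrac12\E(\xi_-)^2 .
\]
Also $\int_0^\infty x\,\P(\xi>x)\,dx=\frac12\E(\xi_+)^2$. Wald's identity $\mu\,\E\tau_x=x+\E O_x$ completes the proof.
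\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Let $s\in[t,t+n]$. The empirical gaps of $a_s^*$ against the other arms are at least $\eps-2\eps^2>0$, so $i=a_s^*$. Consequently $|\hat\Delta(b)-\Delta_s(b)|\le2\eps^2$ for all $b$.

Fix $a\ne i$, and let $\rho_a,\kappa_a$ refer to $\bP_t$. If $\rho_a=1/2$, then $\hat\kappa_a\le1=\kappa_a$. Otherwise a true witness $b$ has $\delta_t(b,a)\ge2\eps$, so $\hat\delta(b,a)\ge(1-\eps)\delta_t(b,a)$. As $\hat\Delta\le(1+2\eps)\Delta_t$, we get $\hat\rho\le(1+4\eps)\rho_a$. On $[0,1/2]$, the function $\rho(1-\rho)$ increases and $1-\rho$ decreases. Hence $\hat\kappa_a\le(1+4\eps)\kappa_a$.

Next, $\delta_s(i,a)\ge(1-2\eps)\hat\Delta(a)$. If $\theta>0$, then $\hat\delta(\omega(a),a)=w\hat\Delta(a)/\hat\rho\ge2\eps$, and so $\delta_s(\omega(a),a)\ge(1-2\eps)w\hat\Delta(a)/\hat\rho$. Couple the probe with the i.i.d.\ walk that has the same initial score and stakes, and in which $a$ loses with exactly these two gaps. That walk stays above the score, so its lifetime $\tau$ bounds the length of the probe. Its increments have mean $-\mu$, where
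\[
\mu=2(1-2\eps)q\hat\Delta(a)\Big(1+\frac{\theta w^2}{\hat\rho}\Big)=2(1-2\eps)q\hat\Delta(a)\frac{1-\hat\rho}{\hat\rho}.
\]
They also satisfy $\P(\xi>x)\ge(\frac12-\dmax)\P(|\xi|>x)$ for $x\ge0$. Lemma~\ref{lem:walk} therefore gives
\[
\E\tau\le\frac{\E\xi^2}{(1-2\dmax)\,\mu\,\E|\xi|}.
\]
A duel has regret at most $(1+2\eps)\hat\Delta(a)\xi^2/2$, and its stake is independent of the past. The probe is launched with probability $\E|\xi|/(4q\lambda_t)$. By \eqref{eq:moments}, arm $a$ thus contributes at most
\[
\frac{\E|\xi|}{4q\lambda_t}\cdot\frac{(1+2\eps)\hat\Delta(a)\,\E\xi^2}{2}\cdot\E\tau
\le\frac{1+2\eps}{(1-2\eps)(1-2\dmax)}\cdot\frac{4\hat\rho(1-\hat\rho)}{16\lambda_t}.
\]
Summing over $a$ proves the claim.
\end{proof}

\subsection{Bounding the Regret of a Wrong Incumbent}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Let $t_e$ be the last round of the phase. For each round $t$ of the phase, let $\xi_t$ be an independent increment with the law that $\probe(a)$ would have in that round. Since $a$ beats every other arm, $\E\xi_t\ge2q\Delta_t(i)$. Define
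\[
Y_t=\max_{t\le u\le t_e}\Big(-\sum_{s=t+1}^u\xi_s\Big)\ge0 .
\]
A probe launched in round $t\in I$ raises an alarm if $Y_t\le X$, so $p_t\ge\P(Y_t\le X)$.

Lindley's recursion reads $Y_{t-1}=(Y_t-\xi_t)_+=Y_t-\xi_t+(\xi_t-Y_t)_+$. As $\xi_t$ and $Y_t$ are independent,
\[
\E(\xi_t-Y_t)_+=\int_0^\infty\P(\xi_t>x)\,\P(Y_t\le x)\,dx\le\big(\tfrac12+\dmax\big)\,\E|\xi|\;\P(Y_t\le X).
\]
Taking expectations in the recursion yields
\[
2q\Delta_t(i)\le\E Y_t-\E Y_{t-1}+\big(\tfrac12+\dmax\big)q(1+\theta w)p_t .
\]
We sum over $I$ and divide by $2q\ge1$. It remains to show that $\E Y_t\le\eps^{-2}$. Given its stake $v\le w$, an increment has mean at least $2\eps v$. For $z=4\eps/w$, Hoeffding's lemma then gives $\E e^{-z\xi_s}\le1$. The maximal inequality for supermartingales gives $\P(Y_t>y)\le e^{-zy}$. Hence $\E Y_t\le w/(4\eps)\le\eps^{-2}$.
\end{proof}

\subsection{Counting Episodes and Tuning the Rate}

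\begin{proof}[Proof of Lemma~\ref{lem:count}]
Work on $\cE$. If an episode has a stale round $t$, then by (a) the variation between the start of the episode and round $t+n$ exceeds $\eps^2$. A survey lasts at least $n$ rounds, so this interval meets no episode beyond the next one. Each round is thus counted at most twice, and $J\le2V/\eps^2$.

Every increment of $N$ stems from a probe launched in some round $t$, and occurs by round $t+D$. Call it \emph{clean} if $[t,t+D]$ contains no change of the winner. After a clean increment the incumbent is the winner, and all further surveys within the phase keep it. So each phase has at most one clean increment. The first phase has none, because all surveys within it select the same arm. Any other increment requires a launch within $D$ rounds before a switch. The switch times are fixed, so by \eqref{eq:launch} there are at most $\eps\Sw$ such launches in expectation.
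\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tune}]
Put $H_0=0$ and $H_{N+1}=H$. Consider an accurate round in which the counter equals $j-1$ and the accurate part of $G$ equals $x$. The increment $g=\hat\kappa/(16\lambda_t)$ is at most $1\le\lambda_0$, and $j\lambda_t\ge\lambda_0+x$. Hence
\[
(x+g)^2-x^2\le2gj\lambda_t=j\hat\kappa/8 .
\]
Dividing by $j$, summing over accurate rounds, and summing by parts gives
\[
\frac U8\ge\sum_{j=1}^{N+1}\frac{H_j^2-H_{j-1}^2}{j}=\frac{H^2}{N+1}+\sum_{j=1}^N\frac{H_j^2}{j(j+1)} .
\]
By the Cauchy--Schwarz inequality,
\[
\Big(H+\sum_{j=1}^N\frac{H_j}{j}\Big)^2\le\frac U8\Big(N+1+\sum_{j=1}^N\frac{j+1}{j}\Big)\le\frac{U\phi(N)}4 .
\]
The same one-step bound holds for $G$ in every idle round, which gives the second claim.
\end{proof}

\subsection{Summing the Contributions}

Let $\Gst=G-H$. An episode adds at most $D/\eps+1$ to $G$, so $\Gst\le2JD/\eps$. All random quantities below are $O(T(\lambda_0+T))$. The complement of $\cE$ therefore contributes $O(\lambda_0)$ to each expectation, and we omit it.

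\paragraph{Surveys.} At most $\eps G/D$ episodes end by exhausting their allowance. By (b), at most $J$ end in an alarm. Surveys thus cost at most $D(1+J)+\eps H+\eps\Gst$.

\paragraph{Probes.} By Lemma~\ref{lem:cost}, probes launched in accurate rounds cost at most $\frac{1+5\eps}{1-2\dmax}\E H$ in expectation. By \eqref{eq:launch}, the others cost at most $(2n/\eps)\,\E\Gst$.

\paragraph{Idle Rounds.} The last $D$ rounds of all phases cost at most $D(\Sw+1)$. Call any other idle round \emph{wrong} if $i\ne a_t^*$, and let $R$ be the expected regret of the wrong rounds. Each of them is stale and costs at least $\eps$.

A maximal run of consecutive wrong rounds ends with a launch, with the end of an episode counted by $J$, or at the excluded end of a phase. By \eqref{eq:launch}, the expected number of runs is at most $R/(2D)+\E J+\Sw+1$.

Call a wrong round $t$ a \emph{hit} if it launches $\probe(a_t^*)$ and this probe raises an alarm. Given the past, this has probability $(1+\theta w)p_t/(4\lambda_t)$, with the parameters of $a_t^*$. Applying Lemma~\ref{lem:power} to every run gives
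\[
R\le(1+2\dmax)\,\E\sum_{\text{hits }t}\lambda_t+\eps^{-2}\Big(\frac R{2D}+\E J+\Sw+1\Big),
\]
and the coefficient of $R$ on the right is at most $\eps$. The survey after a hit lies in the same phase. On $\cE$ it selects the winner and increments $N$. Therefore
\[
\sum_{\text{hits }t}\lambda_t\le\sum_{j=1}^N\Big(\lambda_0+\frac{H_j+\Gst}{j}\Big)\le\sum_{j=1}^N\frac{H_j}j+\lambda_0N+(1+\log T)\Gst .
\]

\paragraph{Conclusion.} Since $1+2\dmax\le1/(1-2\dmax)$, the three bounds add up to
\[
\E[\DR(T)]\le\frac{1+O(\eps)}{1-2\dmax}\,\E\Big[H+\sum_{j=1}^N\frac{H_j}j\Big]+O\Big(\frac{nD}{\eps^2}\,\E J+\lambda_0(\Sw+1)\Big).
\]
Lemma~\ref{lem:cost} gives $U\le(1+4\eps)\sum_t\kappa(\bP_t)$. We may assume $T\ge n$, as the theorem is trivial otherwise. Lemma~\ref{lem:count} then gives $\E N\le(1+\eps)\Sw+\eps$. Lemma~\ref{lem:tune} and the concavity of $\sqrt\phi$ now yield the first term of the theorem.

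For the second term, Lemma~\ref{lem:count} gives $\E J\le2V/\eps^2+1$. Also, $J$ is at most $1+\eps G/D$ plus the number of probes. By \eqref{eq:launch} and Lemma~\ref{lem:tune},
\[
\E J\le1+3\,\E G/\eps=O\big(\eps^{-1}\sqrt{K(\Sw+1)T}\big).
\]
Finally, a CW switch moves some entry by at least $2\eps$, so $\Sw\le\min\{V/(2\eps),\sqrt{\Sw T}\}$. Substituting $n$, $D$ and $\lambda_0$ completes the proof. \qed

\section{Missing Details from Section~\ref{sec:lower}}\label{app:lower}

In both proofs we draw a random sequence before play and bound the average regret. Some fixed sequence then attains the bound. We write $\kl$ for the Bernoulli relative entropy.

\subsection{Proof of Theorem~\ref{thm:lower}}

Asymptotic notation may depend on $\bP$ here, but not on the algorithm or its history. Let $i$ be the CW of $\bP$, and let $\kappa=\kappa(\bP)$ and $\eps=1/\log T$. For a pair $e=(a,b)$, let $r(e)=(\Delta(a)+\Delta(b))/2$. This is bounded away from zero for $e\ne(i,i)$.

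\paragraph{The Alternatives.} For $a\ne i$, put $\Gamma_a=\Delta(a)(1-\rho_a)/\rho_a$. If $\rho_a=1/2$, then $\Gamma_a=\Delta(a)$. Otherwise $\Gamma_a\le\Delta(a)/\rho_a\le\delta(b,a)$ for a witness $b$. So $\Delta(a)\le\Gamma_a\le\dmax$.

Let $\bQ_a$ agree with $\bP$ on pairs that do not contain $a$. In $\bQ_a$, arm $a$ has gap $\Gamma_a$ over $i$, and gap $\max\{\delta(a,b),\eps\}$ over each $b\notin\{a,i\}$. Thus $a$ is its CW. Let $k_a(e)=\kl(P(e),Q_a(e))$. If $\dmax<1/2$, we claim that with $\chi=1/(1-4\dmax^2)$,
\begin{equation}\label{eq:info}
\sum_{a\ne i}\frac{\kappa_a}{\Gamma_a}\,k_a(e)\le(16\chi+o(1))\,r(e)\qquad\text{for every pair }e.
\end{equation}
The left side is zero for self-duels and $o(1)$ for ties. Otherwise, let $a$ be the loser of the pair and $b$ the other arm. For large $T$, only $\bQ_a$ changes this entry. It does so by at most
\[
\sqrt{\Delta(a)(\Delta(a)+\Delta(b))}\big/\rho_a+\eps .
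\]
For $b=i$ this follows from $\Delta(a)+\Gamma_a=\Delta(a)/\rho_a$, and for $b\ne i$ from \eqref{eq:rho}. For $x,y\in[\frac12-\dmax,\frac12+\dmax]$ we have $\kl(x,y)=\int_x^y\frac{u-x}{u(1-u)}du\le2\chi(x-y)^2$. Since $\kappa_a/\Gamma_a=4\rho_a^2/\Delta(a)$, this proves \eqref{eq:info}.

For arbitrary $\dmax$, we may instead halve every $\Gamma_a$. The changed entries $y$ then lie in $[\frac14,\frac34]$, where $\kl(x,y)\le\frac{(x-y)^2}{y(1-y)}\le\frac{16}3(x-y)^2$. This gives \eqref{eq:info} with $\chi=16/3$. As $\frac12\sqrt{3/16}>\frac15$, it suffices to deduce the bound $(\frac12-o(1))\sqrt{\kappa ST/\chi}$ from \eqref{eq:info}.

\paragraph{The Sequence.} Put $h=S/T$, $W=\lceil h^{-3/4}\rceil$ and $L=\lceil T/\sqrt S\rceil$. An \emph{epoch} draws a time $\sigma\ge1$ with $\P(\sigma=t)=\pi_t:=h(1-h)^{t-1}$. Independently, it draws an arm $a$ with probability $\kappa_a/\kappa$. It uses $\bP$ for $\sigma-1$ rounds and then $\bQ_a$ for $W$ rounds. The next epoch is an independent copy, relabelled so that its initial winner is $a$. After $S$ epochs we keep such a relabelled copy of $\bP$, and we cut the sequence at round $T$. Since $SW=o(T)$, it has all the stated properties.

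\paragraph{Regret Before the Switch.} Condition on the history before an epoch that starts at least $L+W$ rounds before the horizon, and number its rounds from $1$. Let $\P_0$ be the law of the pairs $e_1,\dots,e_{L+W}$ played if $\bP$ is used throughout. Put
\[
\Pi=\sum_{t\le L}\pi_t,\qquad
z=\sum_{t\le L+W}\frac{\pi_t}\Pi\,\E_0\,r(e_t),\qquad
I_a=(1-h)^{-W}\sum_{t\le L+W}\frac{\pi_t}\Pi\,\E_0\,k_a(e_t).
\]
Both $\Pi$ and $(1-h)^W$ tend to $1$. The expected regret before round $\sigma$ is at least
\begin{equation}\label{eq:before}
\sum_{t\le L+W}(1-h)^t\,\E_0\,r(e_t)=(1-o(1))\,z/h .
\end{equation}
We will show that the epoch costs at least $(\frac12-o(1))\sqrt{\kappa/(\chi h)}$. By \eqref{eq:before}, we may assume that $z\le\sqrt{\kappa h}=o(1)$.

\paragraph{Regret After the Switch.} Condition on $\sigma\le L$ and on $a$, and fix $0\le s<W$. Let $u_{a,s}$ be the probability that $e_{\sigma+s}=(i,i)$. Let $1-p_s$ be the probability of the same event under $\P_0$, with $\sigma$ drawn independently from the same conditional law.

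For all $s'<W$ we have $\pi_t\le(1-h)^{-W}\pi_{t+s'}$. This gives $p_s=O(z)=o(1)$, uniformly in $s$. Together with the chain rule and data processing, it also gives
\[
\kl(1-p_s,u_{a,s})\le\sum_{t\le L}\frac{\pi_t}\Pi\sum_{s'<s}\E_0\,k_a(e_{t+s'})\le sI_a .
\]
The left side is at least $(1-p_s)\log(1/u_{a,s})$ minus the binary entropy of $p_s$. Hence $u_{a,s}\ge(1-o(1))e^{-(1+o(1))sI_a}$. For $x\ge0$ we have $\sum_{s<W}e^{-sx}\ge\int_0^We^{-sx}ds\ge1/(x+1/W)$. Playing $(i,i)$ under $\bQ_a$ costs $\Gamma_a$, so the expected regret after the switch is at least
\begin{equation}\label{eq:after}
(1-o(1))\sum_{a\ne i}\frac{\kappa_a}\kappa\cdot\frac{\Gamma_a}{I_a+1/W}
\ge\frac{(1-o(1))\,\kappa}{\sum_{a\ne i}\kappa_a(I_a+1/W)/\Gamma_a}
\ge\frac{(1-o(1))\,\kappa}{16\chi\,(z+C/W)} .
\end{equation}
Here we used Jensen's inequality and then \eqref{eq:info}, and $C$ depends only on $\bP$.

\paragraph{Summing Over Epochs.} We have $C/(hW)=o(h^{-1/2})$. By the AM--GM inequality, \eqref{eq:before} and \eqref{eq:after} therefore add up to at least $(\frac12-o(1))\sqrt{\kappa/(\chi h)}$. The epoch lengths are i.i.d., with mean $(1+o(1))T/S$ and variance at most $(T/S)^2$, and $L+W=o(T)$. By Chebyshev's inequality, $(1-o(1))S$ epochs start early enough in expectation. Multiplying the two estimates proves the theorem. \qed

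\subsection{Proof of Theorem~\ref{thm:unstable}}

\paragraph{The Sequence.} Let $\Delta=1/\sqrt K\le1/4$. A \emph{random matrix with winner $i$} is drawn as follows. Arm $i$ has gap $\Delta$ over all others. The losers are placed on a circle, and each loser $a$ independently picks $\omega(a)$ uniformly among its $\lfloor(K-2)/2\rfloor$ predecessors. No two arms can pick each other. We set $\delta(\omega(a),a)=1/4$ and let the remaining pairs tie. By Example~\ref{ex}, such a matrix has $\kappa\le23\sqrt K$.

Put $L=\lfloor T/S\rfloor$, $W=\lceil K\sqrt L\rceil$ and $B=\lfloor L/(2W)\rfloor$. Then $B\to\infty$ and $W/B\to2K^2$. There are $S$ epochs, each with $2B$ blocks of $W$ rounds. An epoch with initial winner $i$ draws a block $j\in[2B]$ and an arm $a\ne i$ uniformly. Each of the blocks $1,\dots,j$ draws a fresh random matrix with winner $i$. In block $j$, however, every $\delta(a,b)$ with $b\ne a$ is raised to $\max\{\delta(a,b),\Delta\}$. Each later block draws a fresh random matrix with winner $a$, and $a$ is the initial winner of the next epoch. Leftover rounds use one more random matrix with the last winner.

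We have $\Sw\le S$ and $\Sp\le2BS\le\sqrt{ST}$, and only $SW=o(T)$ rounds use a modified matrix. Since $\Delta W\ge\sqrt{KL}$, it suffices to show that each epoch costs $\Omega(\Delta W)$, conditionally on the past.

\paragraph{Regret in One Epoch.} Let $\P_0$ be the law under which no switch occurs in the epoch. Let $m$ be the expected number of rounds in the first $B$ blocks that do not play $(i,i)$ under $\P_0$. Let $\alpha>0$ be a small universal constant. If $m\ge\alpha W$, then the case $j>B$ contributes regret at least $\alpha W\Delta/4$.

Suppose that $m<\alpha W$, and condition on $j\le B$. Under $\P_0$, the expected number of rounds of block $j$ that involve $a$ is at most $2\alpha W/(B(K-1))\le5\alpha K$ for large $T$. Let $F$ be the event that at most $40\alpha K$ rounds of block $j$ involve $a$ and at least $W/2$ of its rounds play $(i,i)$. By Markov's inequality, $\P_0(F)\ge1-1/8-2\alpha/B\ge3/4$.

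Stop the experiment when block $j$ ends, or just before the number of its rounds that involve $a$ would exceed $40\alpha K$. The stopped experiment determines $F$. We bound its relative entropy from the law with the switch to $\P_0$, including $j$, $a$ and the drawn witnesses in the sample space.

Only the duels of block $j$ that involve $a$ contribute. Each contributes $O(\Delta^2)=O(1/K)$, unless the opponent is $\omega(a)$, in which case it contributes $O(1)$. The modified matrix does not depend on $\omega(a)$. So under the law with the switch, $\omega(a)$ is independent of play, and each of these duels meets it with probability $O(1/K)$. The relative entropy is therefore $O(\alpha)$.

For small $\alpha$, Pinsker's inequality shows that $F$ has probability at least $1/2$ under the law with the switch. On $F$ the regret is at least $\Delta W/2$. The epoch thus costs at least $\Delta W/8$ in expectation. \qed

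\end{document}
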